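# Local Shocks and High-Dimensional Instruments: A Sharp Threshold for Robust Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Jaidee and Wang (2025) give a test for instrumental variable regressions with $K$ instruments and $N$ observations that is valid under general error dependence, provided that the errors are independent of the instruments. This paper determines what remains possible when the pattern of dependence may respond to the instruments. The errors are sums of any number of independent mean-zero shocks. Each shock reaches at most $D$ units, through unknown loadings that may depend on the instruments. For i.i.d. instrument vectors with independent sub-Gaussian components and a well-conditioned covariance, $K$ proportional to $N$, and $2\le D\le N^{o(1)}$, I derive an explicit threshold for the standardized signal. Below it, no valid test has worst-case power above its level, even against alternatives with i.i.d. Gaussian errors. The threshold is $1.2533\ldots\times(D-1)$ up to $D=2.047\ldots\times\log N$, and is asymptotic to $2\sqrt{D\log N}$ when $D/\log N\to\infty$. For weak first stages the constant is sharp, and when $D\to\infty$ it is attained by applying the inverse hyperbolic sine to the entries of the Gram matrix. The proof determines when a random Gram perturbation of the identity has factor width at most $D$.

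## 1 Introduction

Units with similar instruments often share unobserved shocks. In Mendelian randomization, people with similar genotypes tend to share households and neighborhoods. In shift-share designs, regions with a similar industry mix have correlated residuals (Adão, Kolesár and Morales, 2019). Every error can still have mean zero given all the instruments. What responds to the instruments is who shares a shock with whom, and this is rarely observed.

Feng, Jaidee and Wang (2025, henceforth FJW) show that a self-normalized quadratic form in the Gram matrix of the instruments is asymptotically standard normal under very general error dependence, even when $K>N$. The researcher need not know the network or adjust the critical value. Their Assumption 3, however, makes the whole error vector independent of the instruments, which excludes the situations above.

This paper asks how far that assumption can be relaxed. I let each shock reach at most $D=N^{o(1)}$ units, chosen in any way as a function of the instruments. The instruments follow the design of FJW, with sub-Gaussian components and a well-conditioned covariance. There are three findings.

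1. There is an explicit threshold $b_N\asymp\min\{D,\sqrt{D\log N}\}$ below which local shocks reproduce a violation of the null, up to vanishing total variation distance. No valid test has nontrivial worst-case power there. The threshold doubles if the errors may also be dependent under the alternative.
2. For weak first stages, both thresholds are sharp, constants included. When $D\to\infty$, a closed-form statistic attains them.
3. The size of the FJW test tends to one already when the errors are correlated only within disjoint pairs.

**Literature Review.** With independent errors, consistent inference requires the concentration parameter to grow faster than $\sqrt K$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). The lower bound of Mikusheva and Sun is the closest predecessor of mine, and $b_N$ measures how much their $\sqrt K$ scale must be inflated. Treating the first stage as a Gaussian random effect follows Chamberlain and Imbens (2004).

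Jackknife tests for independent errors are given by Crudu, Mellace and Sándor (2021), Mikusheva and Sun (2022), and Dovì, Kock and Mavroeidis (2024). Ligtenberg (2023) allows known clusters. Huo, Wu and Guo (2026) allow known clusters of bounded size with $K>N$, and Ding, Yang and Guo (2026) treat time series. Like the network methods of Kojevnikov, Marmer and Song (2021), these procedures use knowledge of which observations may be dependent. My linear representation of the errors is that of Kelejian and Prucha (2007), without an observed distance. Preinerstorfer and Pötscher (2016) give negative results for autocorrelation-robust tests. Pairing a lower bound with a worst-case bias correction through convexity is an idea familiar from Donoho (1994).

The covariance matrices generated by local shocks form the cone of *factor width* at most $D$ (Boman et al., 2005). Blekherman et al. (2020) bound the worst-case distance from its dual cone to the positive semidefinite cone. I am not aware of an earlier sharp membership threshold for a random matrix at general $D$. The quantity $2\sqrt{D\log N}$ is known as the largest eigenvalue among principal minors (Cai, Jiang and Li, 2021) and as a threshold in sparse spiked models (Barbier and Macris, 2019). Those results concern one sparse direction, whereas here sparse directions must reproduce the whole matrix. My truncated second-moment argument adapts a technique used for spiked models by Perry, Wein and Bandeira (2020). Entrywise transformations also appear in sparse principal component analysis (Deshpande and Montanari, 2016).

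Section 2 states the model and the main results. Section 3 gives the example with pairs, and Section 4 concludes. The Appendix contains all proofs.

## 2 Model and Test Statistic

Consider
$$y_i=x_i\beta+\varepsilon_i,\qquad x_i=z_i'\pi+v_i,\qquad i=1,\dots,N,$$
with $z_i\in\mathbb R^K$, and the hypothesis $H_0:\beta=\beta_0$. Stack the data as $Y,X,Z$, and put $Y^*=Y-X\beta_0$ and $\Delta=\beta-\beta_0$. Fix a constant $C_0\ge3$.

**Assumption 1 (Asymptotic regime).** $K/N$ has a positive finite limit. The integer $D=D_N\ge2$ satisfies $\log D/\log N\to0$.

**Assumption 2 (Instruments).** $z_i=\Sigma^{1/2}f_i$, where the entries of $f_1,\dots,f_N$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$.

**Assumption 3 (Local shocks).** $\varepsilon=A_1\eta$ and $v=A_2\eta$, where:

- (i) $\eta$ has any finite length and is independent of $Z$. Its entries are independent, with mean zero, variance one and fourth moment at most $C_0$.
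- (ii) $A_1,A_2$ are unknown measurable functions of $Z$. For each $k$, their $k$-th columns vanish outside a common set of at most $D$ rows.
- (iii) For each $i$, the eigenvalues of $\mathrm{Var}((\varepsilon_i,v_i)\mid Z)$ lie in $[1/C_0,C_0]$.

Assumption 3 implies $\mathbb E(\varepsilon\mid Z)=0$. It covers random effects in clusters of size at most $D$, overlapping clusters, and network moving averages over neighborhoods of size at most $D$. Nonrandom loadings give a special case of FJW's assumption. The *size* of a test is its largest rejection probability under $H_0$, over all $\pi$ and all errors satisfying Assumption 3.

**The threshold.** Let $\xi$ be standard normal and $\kappa=1/\mathbb E|\xi|=1.2533\ldots$. For $t>0$ define
$$\omega(t)=\mathbb E\sqrt{1+t^2\xi^2},\qquad \lambda(t)=\frac t{\omega(t)},\qquad \gamma(t)=\mathbb E[\xi\operatorname{arcsinh}(t\xi)],$$
$$R(t)=\lambda(t)\gamma(t)-\log\omega(t).$$
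By Lemma 2 below, $\lambda$ increases from $0$ to $\kappa$, and $R$ increases from $0$ to $r_*=0.9769\ldots$. Set $R^{-1}(r)=\infty$ for $r\ge r_*$, and $\lambda(\infty)=\kappa$. Define
$$\psi(r)=\lambda(R^{-1}(r)),\qquad r_N=\frac{2\log N}D,\qquad b_N=(D-1)\,\psi(r_N).\tag{1}$$
Since $\psi(r)\sim\sqrt{2r}$ at zero,
$$b_N=\kappa(D-1)\ \text{ if }D\le\frac2{r_*}\log N,\qquad b_N\sim2\sqrt{D\log N}\ \text{ if }\frac D{\log N}\to\infty.$$

**The statistic.** Let $s=\sqrt{\operatorname{tr}(\Sigma^2)}$. Let $W$ have zero diagonal and entries $W_{ij}=z_i'z_j/s$ for $i\neq j$. Put
$$\bar t=e^{\sqrt{\log N}},\qquad t_N=\min\{R^{-1}(r_N),\bar t\},\qquad G(w)=\frac{\operatorname{arcsinh}(t_Nw)}{\gamma(t_N)},\qquad B_{ij}=G(W_{ij}).$$
With $P$ the orthogonal projection onto the span of $Y^*$ and $X$, define
$$T_N=\frac{\|PBY^*\|}{\|Y^*\|}.\tag{2}$$
For small $D$, the matrix $B$ essentially retains only the signs of the Gram matrix. For $D/\log N\to\infty$, the function $G$ approaches the identity, which gives the weights used by FJW.

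The intuition for (1) is as follows. Averaging over a Gaussian first stage adds a multiple of $ZZ'$ to the covariance of the data. The question is therefore whether local shocks can generate the covariance $I_N+hW/N$.

Suppose that shocks hit groups of $D$ units with signs $u_i$, selected so that $u_iu_jW_{ij}$ has density $q$ relative to the normal law. The resulting covariance is proportional to $W$ when the odd part of $q$ is linear. A slope $\lambda(t)$ is delivered by $q\propto\exp(\operatorname{arcsinh}(tw))$, at an entropy cost of $R(t)$ per pair. Such groups should exist as long as $\binom D2R(t)\le D\log N$, which suggests (1).

To state this precisely, let $\mathcal C_D$ be the cone of finite sums $\sum_ku_ku_k'$ in which each $u_k\in\mathbb R^N$ has at most $D$ nonzero entries.

**Theorem 1 (Factor width).** *Let Assumptions 1 and 2 hold and fix $\delta\in(0,1)$. With probability tending to one,*
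$$I_N+\tfrac hNW\in\mathcal C_D\ \text{ for all }|h|\le(1-\delta)b_N,\qquad I_N+\tfrac hNW\notin\mathcal C_D\ \text{ for all }|h|\ge(1+\delta)b_N.$$

For the testing problem, write the reduced form as
$$U=(Y^*,X)=Z\pi a'+V,\qquad a=(\Delta,1)',\qquad V=(\varepsilon+\Delta v,\ v).$$
Fix a bounded sequence $\Delta=\Delta_N\ne0$ and a symmetric $2\times2$ matrix $\Omega$ with eigenvalues in $(1/C_0,C_0)$. I consider two types of alternatives, indexed by $\nu$:

- *Type 1.* The rows of $V$ are i.i.d. $\mathcal N(0,\Omega)$ and independent of $Z$.
- *Type 2.* The two columns of $V$ satisfy Assumption 3, and each row has conditional covariance $\Omega$.

The strength of the instruments and the standardized signal are
$$\mu=\frac{N\pi'\Sigma^2\pi}{s},\qquad H=\mu|\Delta|\sqrt{\frac{a'\Omega^{-1}a}{\Omega_{11}}}.\tag{3}$$
When $\Sigma=I_K$ and $v_i$ has unit variance, $\mu$ is the concentration parameter divided by $\sqrt K$.

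**Theorem 2 (Lower bound).** *Let Assumptions 1 and 2 hold, and fix $\nu\in\{1,2\}$ and $\alpha,\delta\in(0,1)$. For every sequence of tests with asymptotic size at most $\alpha$, there is a sequence of alternatives of type $\nu$ with*
$$(1-\delta)\nu b_N\le H\le\nu b_N$$
*along which the power is at most $\alpha+o(1)$. The tests may depend on $\Sigma,\Omega,\Delta,D$ and the law of the instruments.*

**Theorem 3 (Sharpness).** *Let Assumptions 1 and 2 hold, and fix $\nu\in\{1,2\}$ and $\alpha,\delta\in(0,1)$. In what follows, alternatives are of type $\nu$ and satisfy $\pi'\pi\to0$.*

*(i) Under $H_0$, uniformly over all $\pi$ and all errors satisfying Assumption 3,*
$$T_N\le(1+o_P(1))b_N+O_P(\sqrt D).$$
*Along any sequence of alternatives,*
$$T_N\ge(1-o_P(1))H-(\nu-1+o_P(1))b_N-O_P(\sqrt D).$$

*(ii) If $D\to\infty$, the test that rejects when $T_N>(1+\delta/2)b_N$ has size tending to zero. Its power tends to one whenever $H\ge(1+\delta)\nu b_N$.*

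*(iii) If $D$ is fixed, there is a randomized test, depending on $\Delta$ and $\Omega$, with asymptotic size at most $\alpha$. Its power has limit inferior strictly above $\alpha$ whenever $H\ge(1+\delta)\nu b_N$.*

The only unknown in $T_N$ is $s$, and the estimator used by FJW suffices.

**Corollary 1 (Feasible statistic).** *Parts (i) and (ii) of Theorem 3 continue to hold when $T_N$ is computed with $\hat s^2=\frac1{N(N-1)}\sum_{i\ne j}(z_i'z_j)^2$ in place of $s^2$.*

These results have three further implications. First, the price of robustness changes form at $D\approx2.05\log N$. Below that point, there are enough groups whose Gram entries all agree with one sign pattern, and each additional unit per shock costs $\kappa$. Above it, the groups that are needed become too rare, and the cost grows sublinearly.

Second, the null constructed in the proof of Theorem 2 is very mildly dependent. Its errors are conditionally Gaussian, and correlations between units are at most $N^{-1+o(1)}$. Their covariance matrix is within $N^{-1/2+o(1)}$ of the i.i.d. one in operator norm.

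Third, that null has a first stage of the same order of strength as the alternative. Values of $\beta$ that differ by a small multiple of $\min\{1,b_N/\mu\}$ therefore cannot be told apart in the worst case, so the bound also limits estimation.

## 3 An Example with Matched Pairs

In the present notation, the oracle statistic of FJW is
$$Q_N=\frac1{\sqrt2\,s}\left(\frac{Y^{*\prime}ZZ'Y^*}{\|Y^*\|^2}-\frac{\operatorname{tr}(ZZ')}N\right).$$
Their feasible statistic $\widehat Q_N$ replaces $s$ by $\hat s$.

Choose disjoint pairs of units to maximize $\sum_{\text{pairs}}z_i'z_j$, allowing units to remain unmatched. Given $Z$, let $\varepsilon$ be centered Gaussian with unit variances, a fixed correlation $\rho_0\in(0,1]$ within pairs, and no other correlation. Let $v$ be an independent standard normal vector. Each $\varepsilon_i$ is then independent of the entire matrix $Z$, and Assumption 3 holds with $D=2$.

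**Proposition 1.** *In this design, under Assumptions 1 and 2 and $H_0$, both $Q_N$ and $\widehat Q_N$ tend to $+\infty$ in probability.*

No fixed critical value can therefore repair the test. By contrast, $T_N$ with $D=2$ is bounded in probability in the same design, by Theorem 3(i).

## 4 Conclusion

The robustness that FJW obtain at no cost depends on the dependence pattern being unrelated to the instruments. Once shocks that reach $D$ units may be arranged according to the instruments, every valid test is powerless in the worst case below $b_N$. For weak first stages this bound cannot be improved.

The results are first-order asymptotics, they require $D=N^{o(1)}$, and the test needs a value of $D$ as input. The lower bound also exposes each unit to many small shocks. The guarantees of Theorem 3 apply to disjoint clusters, but I have not shown that $b_N$ is sharp for that smaller class.

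## Appendix A: Technical details

The letter $C$ denotes constants that do not depend on $N$, $\pi$ or the error law. "Whp" means with probability tending to one, and $\Phi$ is the standard normal distribution function. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $e_i$ is a coordinate vector. For symmetric $M$, put $\|M\|_{(D)}=\max_{|S|=D}\|M_{SS}\|$. Note that $s\asymp\sqrt N$.

I use standard sub-Gaussian facts from Vershynin (2018), including net arguments and the Hanson–Wright inequality. The latter implies that every moment of $W_{12}$ is bounded. An $n\times d$ matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C(\sqrt n+\sqrt d+x)$ with probability at least $1-2e^{-x^2}$. Two other published results are needed.

**Fact A** (Zaitsev, 1987, in the coupling form given by Strassen's theorem). Let $w$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $\tau$. For every $x>0$, $w$ can be coupled with a centered Gaussian $\tilde w$ of the same covariance so that
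$$\mathbb P(\|w-\tilde w\|>x)\le Cd^{5/2}\exp\{-x/(Cd^{5/2}\tau)\}.$$

**Fact B** (Ellis, Monroe and Newman, 1976, the one-site GHS inequality). Consider a density proportional to $e^{-\Upsilon}$, where $\Upsilon$ is even and continuously differentiable and $\Upsilon'$ is convex on $[0,\infty)$. Its cumulant generating function $\Lambda$ satisfies $\Lambda'''\le0$ on $[0,\infty)$.

**Lemma 1.** *(a) If $E$ is symmetric with zero diagonal and $\|E\|_F<\delta$, then $\delta I_N+E\in\mathcal C_2$.*

*(b) If $\Psi\in\mathcal C_D$, then $\|\Psi\|\le D\max_i\Psi_{ii}$, and $|\operatorname{tr}(M\Psi)|\le\|M\|_{(D)}\operatorname{tr}\Psi$ for symmetric $M$.*

*Proof.* (a) This is the scaled diagonal dominance argument of Boman et al. (2005). Let $|E|$ be the entrywise absolute value, whose operator norm is below $\delta$. By the Neumann series, $x=(\delta I_N-|E|)^{-1}\mathbf 1$ is positive, and $|E|x\le\delta x$. Put
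$$u_{ij}=\sqrt{x_j/x_i}\,e_i+\operatorname{sgn}(E_{ij})\sqrt{x_i/x_j}\,e_j.$$
The matrix $\sum_{i<j}|E_{ij}|u_{ij}u_{ij}'$ has off-diagonal part $E$ and diagonal at most $\delta$. Adding a nonnegative diagonal matrix gives $\delta I_N+E$.

(b) If $u$ has at most $D$ nonzero entries, then $uu'\preceq D\operatorname{diag}(uu')$ and $|u'Mu|\le\|M\|_{(D)}\|u\|^2$. Sum over the terms of $\Psi$. ∎

**Lemma 2.** *Let $q(w)=(tw+\sqrt{1+t^2w^2})/\omega(t)$. Below, expectations of functions of $q$ are taken at $w=\xi$.*

*(a) $\mathbb Eq=1$, $\mathbb E\,q\log q=R$, $q(w)-q(-w)=2\lambda w$, and $|q(w)-1|\le\lambda(2|w|+1)$. The function $\log q$ is $t$-Lipschitz.*

*(b) $\lambda$ increases from $0$ to $\kappa$. $R$ increases from $0$ to $r_*=\log(2\kappa)+(\log2-\gamma_E)/2$, where $\gamma_E$ is Euler's constant. The function $\psi$ is concave, and $\psi(r)\sim\sqrt{2r}$ at zero.*

*(c) For each $\delta>0$ there is $\theta\in(0,1]$, not depending on $t$, such that $\log\mathbb Eq^{1+\theta}\le(1+\delta)\theta R$.*

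*Proof.* (a) Use $\log q(w)=\operatorname{arcsinh}(tw)-\log\omega$ and the fact that arcsinh is odd and 1-Lipschitz. The bound on $|q-1|$ follows from $1\le\sqrt{1+t^2w^2}\le1+t|w|$ and $1\le\omega\le1+t$.

(b) The first claim follows from $1/\lambda=\mathbb E\sqrt{t^{-2}+\xi^2}$. Since $\omega'=t\gamma'$, we have $R'=\lambda'\gamma$. So $dR/d\lambda=\gamma$ is positive and increasing, and $\psi$ is concave. As $t\to0$, $\gamma\sim t\sim\lambda$, and hence $R\sim\lambda^2/2$. As $t\to\infty$, $q(w)\to2\kappa\max(w,0)$, which tilts the normal law to the density $we^{-w^2/2}$ on $(0,\infty)$. Under that density $\log w$ has mean $(\log2-\gamma_E)/2$. Dominated convergence gives $r_*$.

(c) Since $\mathbb E[\xi q]=\lambda$, Jensen's inequality gives $\lambda^2-R=\mathbb E[q\log(e^{\lambda\xi}/q)]\le\lambda^2/2$. Thus $\lambda^2\le2R$. Taylor's theorem, the inequality $q\log^2q\le(q-1)^2$ and part (a) give
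$$\mathbb Eq^{1+\theta}-1-\theta R\le\tfrac{\theta^2}2\mathbb E[(1+q)(q-1)^2]\le C\theta^2\lambda^2\le2C\theta^2R.$$
Take $\theta$ small. ∎

**Lemma 3 (Coupling).** *Let $n=N^{o(1)}$. For large $N$, the entries $(W_{ij})_{j<i\le n}$ can be coupled with i.i.d. standard normals $\xi_{ij}$ so that*
$$\mathbb P\big(\max|W_{ij}-\xi_{ij}|>N^{-1/4}\big)\le\exp(-N^{1/25}).$$
*By exchangeability, the same holds for any $n$ units. In particular, $\max_{i,j\le N}|W_{ij}|\le3\sqrt{\log N}$ whp.*

*Proof.* Put $\epsilon=1/20$. Call an event negligible if its probability is $O(\exp(-N^\epsilon))$.

Replace each $f_{ik}$, $i\le n$, by the standardized version of $f_{ik}1\{|f_{ik}|\le N^\epsilon\}$. Truncation changes the mean and variance by $O(\exp(-N^{2\epsilon}/C))$. Outside a negligible event, this replacement changes each $W_{ij}$ by at most $1/N$. We may therefore assume that the entries are bounded by $2N^\epsilon$ and uniformly sub-Gaussian.

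Write $W_{ij}=f_i'p_j$ with $p_j=\Sigma f_j/s$. By sub-Gaussian tails and Hanson–Wright, outside a negligible event,
$$\max_k|p_{jk}|\le N^{\epsilon-1/2},\qquad|p_j'p_l-1\{j=l\}|\le N^{\epsilon-1/2}\qquad(j,l\le n).\tag{4}$$

Construct $\xi_i=(\xi_{ij})_{j<i}$ successively, conditionally on the earlier $f$'s and $\xi$'s. If (4) fails among the indices below $i$, draw $\xi_i$ independently. Otherwise $(W_{ij})_{j<i}=\sum_kf_{ik}(p_{jk})_{j<i}$ is a sum of independent centered vectors of norm at most $2\sqrt nN^{2\epsilon-1/2}$. Its covariance $\Xi$ satisfies $\|\Xi-I\|\le nN^{\epsilon-1/2}$.

Fact A couples this sum with $\Xi^{1/2}\xi_i$ to within $N^{-1/3}$, with failure probability $\exp(-N^{1/15-o(1)})$. Also $\|\Xi^{1/2}\xi_i-\xi_i\|\le N^{-1/3}$ unless $\|\xi_i\|>N^\epsilon$, which is negligible. Each $\xi_i$ is standard normal given the past, so all the $\xi_{ij}$ are independent. A union bound over $i$ proves the first claim. The last claim follows from the case $n=2$ and a union bound over pairs. ∎

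Concavity of arcsinh on $[0,\infty)$ and the bound $\gamma(t)\ge\operatorname{arcsinh}(t)/C$ give
$$|G(w)|\le C(1+|w|),\qquad\sup_w|G^{(j)}(w)|\le N^{o(1)}\quad(j=1,2,3).\tag{5}$$
Moreover $G$ is odd, and $\mathbb EG'(\xi)=\mathbb E\,\xi G(\xi)=1$.

**Lemma 4.** *(a) $\|B\|_{(D)}\le(1+o_P(1))b_N$. (b) $\|B^2\|_{(D)}\le CN$ whp. (c) $\operatorname{tr}(BW)/N^2\to1$ in probability.*

*Proof.* (a) Suppose first that $t_N=\bar t$. Then $\psi(r_N)\ge\lambda(\bar t)\to\kappa$. Also $\gamma(\bar t)\ge\mathbb E[|\xi|\log(2\bar t|\xi|)]=\kappa^{-1}\log\bar t+O(1)$. Hence, whp,
$$\max_{i,j}|B_{ij}|\le\log\big(1+6\bar t\sqrt{\log N}\big)/\gamma(\bar t)\le(1+o(1))\kappa.$$
Bounding $\|B_{SS}\|$ by its largest absolute row sum proves the claim in this case.

Otherwise $t=t_N$ satisfies $R(t)=r_N<1$, so $D>2\log N$ and $D\lambda\sim b_N$. The variable $\operatorname{arcsinh}(t\xi)$ has density proportional to $e^{-\Upsilon}$, with
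$$\Upsilon(x)=\frac{\sinh^2x}{2t^2}-\log\cosh x,\qquad\Upsilon'(x)=\frac{\sinh2x}{2t^2}-\tanh x.$$
The derivative is convex on $[0,\infty)$. By Fact B, $\Lambda'$ is concave there, and $\Lambda'(0)=0$. So $\Lambda'(x)/x$ is nonincreasing, and $x\mapsto\Lambda(\sqrt x)$ is concave. Also $\Lambda$ is even and nonnegative, and $\Lambda(1)=\log\omega$.

Let $\tilde B$ be the symmetric $D\times D$ matrix with zero diagonal and entries $G(\xi_{ij})$. For a unit vector $x$, the $D^2$ numbers $D^2x_i^2x_j^2$ average to one. Jensen's inequality therefore gives
$$\log\mathbb E\exp\big(\tfrac{D\gamma}2x'\tilde Bx\big)=\sum_{i<j}\Lambda(Dx_ix_j)\le\tfrac12\sum_{i,j}\Lambda(Dx_ix_j)\le\tfrac{D^2}2\log\omega.$$
Fix $\delta\in(0,1/2)$. Since $(1+\delta)\lambda\gamma-\log\omega\ge(1+\delta)R$, Markov's inequality and symmetry yield
$$\mathbb P\big(|x'\tilde Bx|>(1+\delta)D\lambda\big)\le2e^{-(1+\delta)D^2R/2}=2N^{-(1+\delta)D}.$$
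A $\delta$-net of the sphere then shows that $\|\tilde B\|\le\frac{1+\delta}{1-2\delta}D\lambda$, except with probability $2(3/\delta)^DN^{-(1+\delta)D}$.

By Lemma 3 and (5), each $B_{SS}$ is within $o(1)$ of such a matrix, except with probability $\exp(-N^{1/25})$. Both probabilities remain $o(1)$ after a union bound over at most $N^D=\exp(N^{o(1)})$ sets $S$. Since $\delta$ is arbitrary, (a) follows.

(b) Fix $S$ and let $n=\lceil3D\log N\rceil$. Split the remaining units into at most $\lceil N/n\rceil$ blocks $F$ of size at most $n$. By Lemma 3, (5) and the sub-Gaussian norm bound, $\|B_{FS}\|\le C\sqrt n$ except with probability $2N^{-3D}+\exp(-N^{1/25})$. Take a union bound over the at most $N^{D+1}$ pairs $(S,F)$. Then, whp, for every $S$,
$$\|(B^2)_{SS}\|\le\|B_{SS}\|^2+\sum_F\|B_{FS}\|^2\le CN.$$

(c) This is a U-statistic whose kernel $W_{12}G(W_{12})$ has bounded variance. Its mean is $1+o(1)$ by Lemma 3 and (5). ∎

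**Lemma 5.** *Let $\zeta=Z\pi$ and $\rho=\pi'\Sigma\pi$. For any deterministic sequence $\pi$, we have $\zeta'B\zeta/N=(1+o_P(1))\mu$ and $\mathbb E\|B\zeta\|^2\le CN^2\rho$.*

*Proof.* By homogeneity take $\rho=1$. Put $d=\Sigma^{1/2}\pi$, so that $\|d\|=1$ and $\zeta_i=d'f_i$. Let $p=\Sigma f_2/s$, and let $\mathbb E_1$ integrate over $f_1$ only. For a standardized scalar $f$ with finite fourth moment, Taylor expansion at zero gives
$$\mathbb Ef\varphi(f)=\mathbb E\varphi'(f)+\tfrac12\mathbb Ef^3\,\mathbb E\varphi''(f)+O(\sup|\varphi'''|).$$
Apply this to each coordinate of $f_1$. For $\Pi=\mathbb E_1[\zeta_1B_{12}]$ we obtain
$$\Pi=(d'p)\,\mathbb E_1G'(W_{12})+\tfrac12\mathbb Ef^3\Big(\sum_kd_kp_k^2\Big)\mathbb E_1G''(W_{12})+O\Big(N^{o(1)}\sum_k|d_k||p_k|^3\Big).$$
Every fixed $L^r$ norm of $p_k$ and of $d'p$ is $O(N^{-1/2})$, and $\sum_k|d_k|\le\sqrt K$. The two sums over $k$ thus have $L^8$ norms $O(N^{-1/2})$ and $O(N^{-1})$, respectively.

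By Lemma 3 with $n=3$,
$$\mathbb E\big(\mathbb E_1G'(W_{12})-1\big)^2=\mathbb E\big[(G'(W_{12})-1)(G'(W_{32})-1)\big]\le N^{-1/4+o(1)}.$$
The same bound holds for $\mathbb E(\mathbb E_1G''(W_{12}))^2$, because $G''$ is odd. Both variables are bounded by $N^{o(1)}$, so their $L^8$ norms tend to zero. Hölder's inequality gives $\|\Pi-d'p\|_{L^4}=o(N^{-1/2})$.

The kernel $\zeta_1\zeta_2B_{12}$ therefore has mean $(1+o(1))d'\Sigma d/s\asymp N^{-1/2}$. It has bounded second moment, and its projection $\zeta_2\Pi$ has second moment $O(1/N)$. So $\zeta'B\zeta$ has mean $(1+o(1))N\mu\asymp N^{3/2}$ and variance $O(N^2)$. Finally,
$$\mathbb E\|B\zeta\|^2\le N^2\,\mathbb E[\zeta_1^2B_{12}^2]+N^3\,\mathbb E\Pi^2\le CN^2.\qquad∎$$

### A.1 Proof of Theorem 1

If $I_N+hW/N\in\mathcal C_D$, then Lemma 1(b) with $M=B$ gives $|h\operatorname{tr}(BW)|/N^2\le\|B\|_{(D)}$. The second assertion now follows from Lemma 4.

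For the first assertion, fix $\delta\in(0,1/4)$ and set
$$r'=(1-3\delta)\frac{2\log N}{D+3},\qquad t=\min\{R^{-1}(r'),\bar t\}.$$
Let $q,\lambda,R$ correspond to this $t$. Then $R\le r'$ and
$$\lambda\ge(1-3\delta-o(1))\,\psi(r_N).\tag{6}$$
Indeed, $\lambda=\min\{\psi(r'),\lambda(\bar t)\}$ and $\lambda(\bar t)\to\kappa$. For $D\ge\sqrt{\log N}$, (6) follows from concavity of $\psi$. For smaller $D$, we have $\psi(r')=\kappa$ for large $N$.

Put $h_0=N(D-1)\lambda/(N-1)$. It suffices to show that
$$(1+2\delta)I_N+h_0W/N\in\mathcal C_D\quad\text{whp}.\tag{7}$$
This gives the claim for $h\ge0$, by (6), because $\mathcal C_D$ is a convex cone containing $I_N$ and $\delta$ is arbitrary. The proof of (7) uses only exchangeability, bounded moments and Lemma 3. It therefore applies to $-W$ as well, which covers $h<0$.

**Step 1: Weights.** Let $\mathcal V$ be the set of $u\in\{0,\pm1\}^N$ whose support $S_u$ has exactly $D$ elements. For $F\subseteq S_u$ put
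$$\ell_F(u)=\prod_{k<l,\ k,l\in F}q(u_ku_lW_{kl}),\qquad m_F=N^{(1-\delta)(|F|-2)}.$$
Define the truncated weight
$$L_u=\ell_{S_u}(u)\Big/\max\Big\{1,\ \max_{F\subseteq S_u,\,|F|\ge3}\frac{\ell_F(u)}{m_F}\Big\}.$$
For $\sigma=\pm1$, let $\bar L^\sigma_{ij}$ be the average of $L_u$ over those $u\in\mathcal V$ with $u_iu_j=\sigma$. I claim that, for some $c_1=c_1(\delta)>0$ and all large $N$,
$$\mathbb E\big(\bar L_{12}^\sigma-q(\sigma W_{12})\big)^2\le N^{-c_1}.\tag{8}$$
For $D=2$ the left side is zero, so let $D\ge3$. Abbreviate $\bar L=\bar L_{12}^\sigma$ and $q_{12}=q(\sigma W_{12})$.

**Step 2: Proof of (8) when the $W_{kl}$ are i.i.d. standard normal.** Take $u,\tilde u$ with $u_1u_2=\tilde u_1\tilde u_2=\sigma$, and suppose that $F=S_u\cap S_{\tilde u}$ has $2+k$ elements.

If $k=0$, dropping the truncation gives $\mathbb EL_uL_{\tilde u}\le\mathbb Eq^2$. If $k\ge1$, use
$$L_u\le m_F\,\ell_{S_u}(u)/\ell_F(u),\qquad L_{\tilde u}\le\ell_{S_{\tilde u}}(\tilde u).$$
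The two bounds involve disjoint sets of entries, and each factor $q$ has mean one. Hence $\mathbb EL_uL_{\tilde u}\le N^{(1-\delta)k}$. The fraction of pairs $(u,\tilde u)$ with a given $k$ is at most $(D^2/N)^k$. Therefore
$$\mathbb E\bar L^2\le\mathbb Eq^2+\sum_{k\ge1}(D^2N^{-\delta})^k=\mathbb Eq^2+N^{-\delta+o(1)}.\tag{9}$$

Next, fix $u$ and let $\mathbb Q$ be the law with density $\ell_{S_u}(u)$. Let $\mathcal G$ be the event that $\ell_F(u)\le m_F$ for all $F\subseteq S_u$ with $|F|\ge3$. On $\mathcal G$ there is no truncation.

For $3\le n\le D$ we have $\binom n2\le(n-2)(D+3)/2$, and so
$$(1+\delta)\tbinom n2R\le(1-2\delta)(n-2)\log N.$$
With $\theta$ from Lemma 2(c) and $|F|=n$, Markov's inequality gives
$$\mathbb Q(\ell_F(u)>m_F)\le m_F^{-\theta}\big(\mathbb Eq^{1+\theta}\big)^{\binom n2}\le N^{-\theta\delta(n-2)}.$$
There are at most $D^n$ such sets, so $\mathbb Q(\mathcal G^c)\le N^{-\theta\delta+o(1)}$. By Cauchy–Schwarz,
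$$\mathbb E[L_uq_{12}]\ge\mathbb E_{\mathbb Q}[q_{12}1_{\mathcal G}]\ge\mathbb Eq^2-\sqrt{\mathbb Eq^3\;\mathbb Q(\mathcal G^c)}.\tag{10}$$
The moments of $q$ are bounded uniformly in $t$ by Lemma 2(a). Expanding the square and using (9) and (10) proves (8) in the Gaussian case.

**Step 3: Proof of (8) for the Gram matrix.** Each of $L_uL_{\tilde u}$, $L_uq_{12}$ and $q_{12}^2$ depends on at most $2D$ units. Its logarithm is $2tD^2$-Lipschitz in the maximum norm of the entries. On the coupling event of Lemma 3, it therefore changes by a factor $1+O(N^{-1/4+o(1)})$.

Off that event, use $L_u\le m_{S_u}\le N^D$ and $q(w)\le C(1+|w|)$. By Cauchy–Schwarz, the contribution under either law is at most $CN^{2D}\exp(-N^{1/25}/2)=o(1/N)$. The upper bounds on $\mathbb E\bar L^2$ and $\mathbb Eq_{12}^2$ and the lower bound on $\mathbb E\bar Lq_{12}$ thus carry over with additive error $N^{-1/4+o(1)}$. This proves (8).

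**Step 4: Assembling the matrix.** Let
$$M=\frac N{D|\mathcal V|}\sum_{u\in\mathcal V}L_u\,uu'\in\mathcal C_D.$$
Counting gives, for $i\ne j$,
$$M_{ij}=\frac{D-1}{N-1}\cdot\frac{\bar L^+_{ij}-\bar L^-_{ij}}2,\qquad M_{ii}=\frac1{N-1}\sum_{j\ne i}\frac{\bar L^+_{ij}+\bar L^-_{ij}}2.$$
The odd part of $q$ is exactly $\lambda w$, so (8) yields
$$\mathbb E\sum_{i\ne j}\big(M_{ij}-h_0W_{ij}/N\big)^2\le2D^2N^{-c_1}\to0.\tag{11}$$

The even part $\bar q$ of $q$ is $\kappa$-Lipschitz, and $\mathbb E\bar q(\xi)=1$. Lemma 3 gives $\mathbb E[(\bar q(W_{12})-1)(\bar q(W_{13})-1)]=O(N^{-1/4})$. Together with (8), this shows that $\mathbb E(M_{ii}-1)^2\le N^{-c_2}$ for some $c_2>0$. By Markov's inequality, the set $\mathcal B=\{i:M_{ii}>1+\delta\}$ has at most $N^{1-c_2/2}$ elements whp.

Set the rows and columns of $M$ indexed by $\mathcal B$ to zero, and then raise every diagonal entry to $1+\delta$. Both operations preserve $\mathcal C_D$. Call the result $M^0$. The matrix $E=(1+\delta)I_N+h_0W/N-M^0$ has zero diagonal. By (11) and Lemma 3,
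$$\|E\|_F^2\le o_P(1)+\frac{2|\mathcal B|\,h_0^2}N\max_{i,j}W_{ij}^2=o_P(1).$$
By Lemma 1(a), $\delta I_N+E\in\mathcal C_2\subseteq\mathcal C_D$ whp. Adding $M^0$ proves (7). ∎

The decomposition is explicit. Its terms are measurable functions of $Z$, and their number can be taken to be nonrandom.

### A.2 Proof of Theorem 2

Put $h=(1-\delta/2)\nu b_N$ and $a_0=(0,1)'$. Define $\tau,\tau_0>0$ by
$$Ns\tau|\Delta|\sqrt{a'\Omega^{-1}a/\Omega_{11}}=h,\qquad\tau_0\,a_0'\Omega^{-1}a_0=\tau\,a'\Omega^{-1}a.$$
The matrix $\Omega^{-1/2}(\tau aa'-\tau_0a_0a_0')\Omega^{-1/2}$ has trace zero. Its determinant is $-\tau\tau_0\Delta^2/\det\Omega$, which equals $-(h/(Ns))^2$ because $a_0'\Omega^{-1}a_0=\Omega_{11}/\det\Omega$. Diagonalizing it gives vectors $c_+,c_-\in\mathbb R^2$ with
$$\Omega=c_+c_+'+c_-c_-',\qquad\tau aa'-\tau_0a_0a_0'=\frac h{Ns}(c_+c_+'-c_-c_-').$$

Let $\Theta=\operatorname{diag}(\|z_i\|^2/s)$, so that $ZZ'/s=W+\Theta$. Define
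$$\Psi_1=\sum_\pm c_\pm c_\pm'\otimes\Big(I_N\mp\frac{(\nu-1)h}{\nu N}W\Big),\qquad\Psi_0=\sum_\pm c_\pm c_\pm'\otimes\Big(I_N\pm\frac h{\nu N}W\pm\frac hN\Theta\Big).$$
Then
$$\Psi_1+\tau aa'\otimes ZZ'=\Psi_0+\tau_0a_0a_0'\otimes ZZ'.\tag{12}$$

Whp $\|Z\|^2\le CN$, so $\|h\Theta/N\|\le N^{-1/2+o(1)}$. Theorem 1 shows that $(1-\delta/4)I_N\pm hW/(\nu N)\in\mathcal C_D$ whp. Hence there is an event $\mathcal E$, determined by $Z$ and of probability tending to one, on which all four matrices in parentheses lie in $\mathcal C_D$. On $\mathcal E$, the $2\times2$ covariance of each unit is $\Omega$ under $\Psi_1$, and uniformly $\Omega+o(1)$ under $\Psi_0$.

To each term $uu'$ in these decompositions attach an independent standard normal shock with loading $c_\pm\otimes u$. Off $\mathcal E$, use i.i.d. $\mathcal N(0,\Omega)$ rows. For large $N$, the errors built from $\Psi_0$ satisfy Assumption 3. The reduced-form errors built from $\Psi_1$ are of type $\nu$.

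Now compare two mixtures, with $\pi$ drawn independently of everything else:

- $\beta=\beta_0$, $\pi\sim\mathcal N(0,\tau_0I_K)$, and errors built from $\Psi_0$;
- $\beta=\beta_0+\Delta$, $\pi\sim\mathcal N(0,\tau I_K)$, and reduced-form errors built from $\Psi_1$.

Given $Z$, the vector $\operatorname{vec}(U)$ is centered Gaussian under both. By (12), the covariances agree on $\mathcal E$. The total variation distance between the mixtures is thus at most $\mathbb P(\mathcal E^c)\to0$. It follows that the average power under the second mixture is at most $\alpha+o(1)$.

Under the second prior, $H/h$ has mean one and variance $2\operatorname{tr}(\Sigma^4)/s^4\to0$. The set $\{\pi:(1-\delta)\nu b_N\le H\le\nu b_N\}$ therefore has prior probability tending to one. It must contain a point at which the power is at most $\alpha+o(1)$. ∎

### A.3 Proof of Theorem 3

**Part (i).** Work along an arbitrary sequence of nulls or alternatives, which gives uniformity. Write $U=\zeta a'+V$, where $\Delta=0$ under the null. Let $A_1,A_2$ now denote the loadings of the two columns of $V$. Put
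$$\bar\Omega=N^{-1}\mathbb E(V'V\mid Z),\qquad\Gamma=N^{-1}\mathbb E(V'BV\mid Z),\qquad\tilde\Omega=\bar\Omega+\rho aa'.$$
The eigenvalues of $\bar\Omega$ lie in $[1/C_0,C_0]$. The loadings of each shock lie in a common set of at most $D$ rows. Summing over shocks and applying Cauchy–Schwarz gives
$$|c'\Gamma d|\le\|B\|_{(D)}\sqrt{c'\bar\Omega c\;d'\bar\Omega d}\qquad(c,d\in\mathbb R^2).\tag{13}$$
For alternatives of type 1, $\Gamma=0$, because $B$ has zero diagonal.

By Lemma 1(b), $\|A_jA_j'\|\le C_0D$. On the event in Lemma 4(b), for $j,l\in\{1,2\}$,
$$\|A_j'BA_l\|_F^2\le C_0D\operatorname{tr}(B^2A_lA_l')\le CDN^2,\qquad\|A_j'A_l\|_F^2\le CDN.$$
For any fixed matrix $M$, $\mathrm{Var}(\eta'M\eta)\le C\|M\|_F^2$. The entries of $V'B\zeta$ and $V'\zeta$ are conditionally centered, with conditional variances at most $C_0D\|B\zeta\|^2$ and $C_0D\|\zeta\|^2$. With Lemma 5, these second-moment bounds yield
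$$\begin{aligned}V'BV/N&=\Gamma+O_P(\sqrt D),&\qquad V'B\zeta/N&=O_P(\sqrt{D\rho}),\\ V'V/N&=\bar\Omega+O_P(\sqrt{D/N}),&V'\zeta/N&=O_P(\sqrt{D\rho/N}).\end{aligned}\tag{14}$$

Also $\|\zeta\|^2=(1+o_P(1))N\rho$. Hence $\|Uc\|^2/N=(1+o_P(1))\,c'\tilde\Omega c$ uniformly in $c\in\mathbb R^2$, and
$$T_N=(1+o_P(1))\,\tilde\Omega_{11}^{-1/2}\big\|\tilde\Omega^{-1/2}U'BUe_1/N\big\|.$$
Expand
$$U'BUe_1=\Delta(\zeta'B\zeta)a+(\zeta'BVe_1)a+\Delta V'B\zeta+V'BVe_1.$$
We have $\rho\,a'\tilde\Omega^{-1}a\le1$, and $\Delta^2\rho$ is bounded in every case considered. By (14) and Lemma 5,
$$\tilde\Omega^{-1/2}U'BUe_1/N=(1+o_P(1))\mu\Delta\,\tilde\Omega^{-1/2}a+\tilde\Omega^{-1/2}\Gamma e_1+O_P(\sqrt D).$$
By (13) and $\tilde\Omega\succeq\bar\Omega$, the middle term has norm at most $\|B\|_{(D)}\tilde\Omega_{11}^{1/2}$.

Under the null the first term vanishes, and Lemma 4(a) gives the upper bound. Under the alternatives $\tilde\Omega\to\Omega$, so the first term has norm $(1+o_P(1))H\tilde\Omega_{11}^{1/2}$. The triangle inequality gives the lower bound.

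**Part (ii).** Since $b_N\asymp\min\{D,\sqrt{D\log N}\}$, we have $\sqrt D=o(b_N)$ when $D\to\infty$. Apply part (i).

**Part (iii).** Here $b_N=\kappa(D-1)>1$ for large $N$. Using the values of $\Delta$, $a$ and $\Omega$ that specify the alternative, put
$$c=\operatorname{sgn}(\Delta)\sqrt{\frac{\Omega_{11}}{a'\Omega^{-1}a}}\;\Omega^{-1}a,\qquad J=\frac{c'U'BUe_1-\frac12b_N(\|Uc\|^2+\|Ue_1\|^2)}{N\Omega_{11}}.$$
Then $c'\Omega c=\Omega_{11}$ and $\mu\Delta\,a'c=H\Omega_{11}$. Let $\bar J=\mathbb E(J\mid Z)$.

Under the null, (13), Lemma 4(a) and the inequality between arithmetic and geometric means give $\bar J\le\delta/4$ whp. Under the alternative, the same results and Lemma 5 give $\bar J\ge(1-o_P(1))H-\nu b_N-o_P(1)$, which is at least $3\delta/4$ whp.

Let $z_\alpha=\Phi^{-1}(1-\alpha)$. For a constant $\epsilon>0$ chosen below, reject with probability
$$\phi=1\{\|X\|^2\le C_0N\}\;\Phi\big(\epsilon(J-\delta/2)-z_\alpha\big).$$
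By (14), the indicator is zero whp under nulls with $\rho>2C_0$, and one whp under the alternatives.

When $\rho\le2C_0$, the bounds behind (14) give $\mathbb E[(J-\bar J)^21_{\mathcal E'}]\le C$, where $\mathcal E'$ is the event in Lemma 4(b). That event is determined by $Z$, and $J-\bar J$ is conditionally centered. Monotonicity of $\Phi$ and a second-order Taylor expansion now give
$$\mathbb E\phi\le\alpha-\epsilon\delta\,\Phi'(z_\alpha)/4+C\epsilon^2+o(1)\quad\text{under the null},$$
$$\mathbb E\phi\ge\alpha+\epsilon\delta\,\Phi'(z_\alpha)/4-C\epsilon^2-o(1)\quad\text{under the alternative}.$$
A sufficiently small $\epsilon$ completes the proof. ∎

### A.4 Proof of Corollary 1

The ratio $\hat s^2/s^2$ is a U-statistic with kernel $W_{12}^2$, which has mean one and bounded variance. Its projection $f_1'\Sigma^2f_1/s^2$ has variance $O(1/N)$. So $s/\hat s=1+O_P(1/N)$.

Since $G$ is odd, and increasing and concave on $[0,\infty)$, we have $|G(xw)-G(w)|\le|x-1||G(w)|$ for $x>0$. The feasible matrix $\hat B$ therefore satisfies
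$$\|\hat B-B\|\le|s/\hat s-1|\,\|B\|_F=O_P(1).$$
The statistic (2) changes by at most this amount, which is absorbed in the term $O_P(\sqrt D)$. ∎

### A.5 Proof of Proposition 1

Fix $x>0$ and let $n=\lceil\log^2N\rceil$. By Lemma 3, the probability that some set of $n$ units has all its $W_{ij}\le x$ is at most
$$N^n\Big(\Phi(x+1)^{n(n-1)/2}+e^{-N^{1/25}}\Big)\to0.$$
Whp one can therefore keep removing pairs with $W_{ij}>x$ until fewer than $n$ units remain. The optimal pairing then has $\sum_{\text{pairs}}W_{ij}\ge x(N-n)/2$. As $x$ is arbitrary,
$$\mathbb E(\varepsilon'W\varepsilon\mid Z)/N=\frac{2\rho_0}N\sum_{\text{pairs}}W_{ij}\to\infty\quad\text{in probability}.$$

The conditional covariance of $\varepsilon$ has norm at most 2. Hence $\mathrm{Var}(\varepsilon'W\varepsilon\mid Z)\le8\|W\|_F^2=O_P(N^2)$, and $\|\varepsilon\|^2/N\to1$ in probability. With $d_i=(\|z_i\|^2-\operatorname{tr}\Sigma)/s$,
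$$\sqrt2\,Q_N=\frac{\varepsilon'W\varepsilon}{\|\varepsilon\|^2}+\sum_i\Big(\frac{\varepsilon_i^2}{\|\varepsilon\|^2}-\frac1N\Big)d_i.$$
The first term tends to infinity in probability. The second is $O_P(1)$, because $\mathbb E[\varepsilon_i^2|d_i|]=\mathbb E|d_i|\le C$. Finally, $\widehat Q_N=(s/\hat s)Q_N$, and $s/\hat s\to1$ in probability. ∎
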